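# Model Selection by the Radius-Margin Bound Is Universally Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The radius-margin bound serves mainly as an objective function: the soft margin parameter $C$ and the kernel of a quadratic loss SVM are set to the values that minimize it. On noisy data the bound stays far above the probability of error, so its validity does not imply that its minimizer is a good classifier. We prove that it is one, for the $\text{M-SVM}^2$ and hence for the $2$-norm SVM. When $C$ is free and the kernel ranges over any $e^{o(m)}$ candidates that include a fixed Gaussian kernel, $m$ being the sample size, the selected machine is strongly Bayes consistent for every distribution. The minimized bound, suitably normalized, converges to the asymptotic error of the nearest neighbour rule. Consistency is lost if the contribution of the kernel to the radius is multiplied by any constant smaller than one.

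**Keywords:** M-SVMs, model selection, radius-margin bound, universal consistency.

## 1 Introduction

A support vector machine (SVM) depends on a soft margin parameter $C$ and on a kernel. Since the work of Chapelle and co-workers [5], a standard way to choose them without cross-validation has been to minimize Vapnik's radius-margin bound [20] on the leave-one-out error of the $2$-norm SVM. Monfrini and Guermeur [14] (journal version [10]) designed the $\text{M-SVM}^2$ to make this procedure available for $Q$ categories. It is a quadratic loss variant of the machine of Lee, Lin and Wahba [12].

Does the machine selected in this way approach the Bayes classifier? To our knowledge, this question has not been studied. The bound is loose by a constant factor, and optimizing a selection criterion can itself overfit [4]. The behaviour of the criterion is examined in [6], and margin bounds for kernels learned with it are given in [9]. Consistency is known when the hyperparameters follow a prescribed schedule or are chosen on held-out data [18]. The best distribution-free bounds of radius-margin type [11, 17] involve multiplicative constants larger than one, which precludes a proof of consistency in the presence of noise. Bounds with constant one were obtained by Zhou and co-workers [22, 23] for Gaussian features, and [23] shows that they can fail for other distributions.

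In this report, we answer the question positively. We first observe that minimizing over $C$ forces a bound on the Euclidean norm of the dual variables. This yields a leave-one-out bound whose constant does not depend on $Q$. Our main theorem states that, at the selected $C$, the normalized criterion bounds the quadratic risk with constant one, up to an arbitrarily small additive term. It holds with exponentially small probability of failure, uniformly over all distributions and all kernels. Consistency and the limit of the criterion follow.

Section 2 presents the machine and the criterion. Section 3 studies the selected value of $C$. Section 4 proves the main theorem. Section 5 derives consistency and gives two counterexamples, and Section 6 concludes.

## 2 The $\text{M-SVM}^2$ and Its Radius-Margin Criterion

### 2.1 The learning problem

Let $\mathcal X$ be a separable metric space and $Q\ge2$. The sample $(x_i,y_i)_{1\le i\le m}$, with $m\geq 2$, consists of independent copies of a pair $(X,Y)$ with distribution $P$ on $\mathcal X\times\{1,\dots,Q\}$. Kernels are continuous and positive semidefinite, and need not be bounded. A kernel $\kappa$ has a feature map $\Phi$ with values in a separable Hilbert space $E$. We identify $W=(W_k)\in E^Q$ with the operator $v\mapsto(\langle W_k,v\rangle)_k$, and set $\|W\|^2=\sum_k\|W_k\|^2$.

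Let $(e_k)$ be the canonical basis of $\mathbb R^Q$, $\mathcal A$ its affine hull, $\mathcal S$ its convex hull, and $\pi$ the Euclidean projection onto $\mathcal S$. The *quadratic risk* of $q:\mathcal X\to\mathbb R^Q$ is
$$L(q)=\mathbb E\|\pi(q(X))-e_Y\|^2 .$$
The map $u\mapsto\|\pi(u)-e_y\|$ is $1$-Lipschitz and bounded by $\sqrt2$, so its square is $3$-Lipschitz. If $q^*(x)$ is the vector of class posterior probabilities, then
$$L(q)=L^*+\mathbb E\|\pi(q(X))-q^*(X)\|^2,\qquad L^*=1-\mathbb E\|q^*(X)\|^2. \tag{1}$$
The number $L^*$ is also the asymptotic probability of error of the nearest neighbour rule [7].

The function $q$ assigns $x$ to the first category $k$ maximizing $q_k(x)$. This category also maximizes $\pi(q(x))_k$. Writing $\mathrm{err}(q)$ for the probability of error and $\mathrm{err}^*$ for the Bayes error, we thus have the usual plug-in inequalities
$$\mathrm{err}(q)\le 2L(q),\qquad \mathrm{err}(q)-\mathrm{err}^*\le\sqrt{2(L(q)-L^*)}. \tag{2}$$

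### 2.2 Training algorithm

We replace the outputs $h_k$ of [14] with $q_k=\frac{Q-1}{Q}h_k+\frac1Q$. The constraints of Lee, Lin and Wahba for an example of category $y$ then say that the output belongs to
$$T_y=\{u\in\mathcal A:\ u_k\le0\text{ for all }k\ne y\}.$$
Let $\ell(y,u)=\mathrm{dist}(u,T_y)^2$. For $u\in T_y$ and $v\in\mathcal S$ we have $\langle u-e_y,v-e_y\rangle\le0$, because coordinate $y$ of $u-e_y$ is its largest. Hence
$$\pi(u)=e_y\quad(u\in T_y),\qquad \ell(y,v)=\|v-e_y\|^2\quad(v\in\mathcal S). \tag{3}$$

Set $\lambda=1/(2C)$. The $\text{M-SVM}^2$ is the hard margin machine obtained by adding $\lambda$ to the diagonal of the Gram matrix (Problem 5 in [14]). With $(\delta_i)$ the canonical basis of $\mathbb R^m$, let
$$\Phi_\lambda(i)=(\Phi(x_i),\sqrt\lambda\,\delta_i)\in E\times\mathbb R^m .$$
A bold letter $\mathbf W$ denotes an element of $(E\times\mathbb R^m)^Q$, and the plain letter $W$ its component in $E^Q$.

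**Problem 1 ($\text{M-SVM}^2$).**
$$F(\lambda)=\min_{\mathbf W,b}\|\mathbf W\|^2\quad\text{s.t.}\quad b\in\mathcal A,\quad \sum_k\mathbf W_k=0,\quad z_i:=b+\mathbf W\Phi_\lambda(i)\in T_{y_i}\ \ (1\le i\le m).$$

The machine computes $q_\lambda=b+W\Phi$. The value $\lambda=0$ gives the hard margin machine, when it is feasible. For $\lambda>0$, eliminating the second component of $\mathbf W$ gives
$$F(\lambda)=\min_{W,b}\Big\{\|W\|^2+\frac1\lambda\,\Xi(W,b)\Big\},\qquad \Xi(W,b)=\sum_i\ell(y_i,b+W\Phi(x_i)), \tag{4}$$
where, here and below, $b\in\mathcal A$ and $\sum_kW_k=0$.

**Problem 2 ($\text{M-SVM}^2$, dual formulation).**
$$F(\lambda)=\max_a\Big\{2\sum_i\langle a_i,e_{y_i}\rangle-\Big\|\sum_ia_i\otimes\Phi(x_i)\Big\|^2-\lambda\|a\|^2\Big\}$$
$$\text{s.t.}\quad a_{ik}=\frac1Q\sum_{k'}\alpha_{ik'}-\alpha_{ik},\quad \alpha_{ik}\ge0,\quad \alpha_{iy_i}=0,\quad \sum_ia_i=0,$$
where $a_i\in\mathbb R^Q$ and $\|a\|^2=\sum_i\|a_i\|^2$.

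For every dual solution, the Kuhn-Tucker conditions give $\alpha_{ik}z_{ik}=0$ and
$$\mathbf W=\sum_ia_i\otimes\Phi_\lambda(i),\qquad \langle a_i,z_i-u\rangle\le0\quad(u\in T_{y_i}). \tag{5}$$
The sums $\sum_i\alpha_{ik}$ do not depend on $k$, and $F=\sum_i\langle a_i,z_i\rangle=\frac1Q\sum_{i,k}\alpha_{ik}$. Thus
$$\sum_i\alpha_{ik}=F(\lambda)\qquad(1\le k\le Q). \tag{6}$$
If at least two categories are present, then $F>0$. For each $k$ there is then an $i$ with $y_i\ne k$ and $z_{ik}=0$, which determines $b$. If only category $y$ is present, then $\mathbf W=0$ and we take $b=e_y$.

### 2.3 The criterion

The radius $\rho(\lambda)$ of the smallest ball containing the points $\Phi_\lambda(i)$ is given by a maximum over probability vectors $\omega$:
$$\rho(\lambda)^2=\max_\omega\big\{V(\omega)+\lambda(1-\|\omega\|^2)\big\},\qquad V(\omega)=\frac12\sum_{i,j}\omega_i\omega_j\|\Phi(x_i)-\Phi(x_j)\|^2. \tag{7}$$

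**Definition 1 (Radius-margin criterion).** We set $K(\lambda)=\rho(\lambda)^2F(\lambda)$, with $K(0)=+\infty$ if the hard margin problem is infeasible.

By Proposition 3 of [14], the leave-one-out bound of Theorem 2 of [14] equals $4Q^3K$. For $Q=2$ we have $K=\rho^2/(2\gamma^2)$, where $\gamma$ is the geometrical margin. Minimizing either bound therefore amounts to minimizing $K$.

For the null kernel and any $\lambda>0$, the machine is the constant $\bar e=\frac1m\sum_ie_{y_i}$ and the criterion equals $(1-\frac1m)\sum_i\|e_{y_i}-\bar e\|^2$. By (4) and (7), this is also the limit of $K$ at infinity for every kernel. We therefore let $\lambda=\infty$ stand for the null kernel with $\lambda=1$.

The function $K$ is continuous on $(0,\infty]$. It is constant there if all the $\Phi(x_i)$ coincide, and otherwise tends to $K(0)$ at $0$. So it attains its minimum on $[0,\infty]$.

## 3 The Selected Value of $C$

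### 3.1 Shape of the criterion

**Proposition 1.**

(i) Every local minimizer of $K$ in $(0,\infty)$ is a global minimizer.

(ii) For all $(W,b)$, $\ \min K\le\big(\rho(0)\|W\|+\sqrt{\Xi(W,b)}\big)^2$.

**Proof.** (i) We may assume that the $\Phi(x_i)$ are not all equal. Let $\lambda$ lie strictly between two positive numbers $\lambda_0$ and $\lambda_1$, and let $\omega$ attain the maximum in (7) at $\lambda$. Put $u=V(\omega)$ and $v=1-\|\omega\|^2$. If $u$ were zero, moving a little mass to a different feature vector would increase both terms. So $u>0$, and hence $v>0$.

With $s=u/(u+v\mu)$, Equation (4) gives
$$(u+v\mu)F(\mu)=\min_{W,b}\Big\{\frac{u\|W\|^2}{s}+\frac{v\,\Xi(W,b)}{1-s}\Big\}.$$
Since $\sqrt\Xi$ is convex, the expression in braces is jointly convex, and its minimum is convex in $s$. The left-hand side is at most $K(\mu)$, with equality at $\mu=\lambda$. Thus $K(\lambda)\le(1-t)K(\lambda_0)+tK(\lambda_1)$ for some $t\in(0,1)$. If $K(\lambda_1)<K(\lambda_0)$, then $\lambda_0$ cannot be a local minimizer.

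(ii) We have $K(\lambda)\le(\rho(0)^2+\lambda)(\|W\|^2+\Xi/\lambda)$. Take the infimum over $\lambda$. ∎

The optimization in (ii) is that of Freund and Schapire [8]. It relates the procedure to square-root estimators [2].

**Definition 2 (Balanced parameter).** A value $\lambda$ is *balanced* if Problem 1 is feasible and some dual solution satisfies $\rho(\lambda)^2\|a\|^2\le F(\lambda)$.

**Lemma 1.** Every minimizer of $K$ on $[0,\infty]$ is balanced.

**Proof.** For the null kernel with $\lambda=1$, we have $F=\|a\|^2$ and $\rho<1$. Let now $\lambda$ be a finite minimizer. We may assume $\rho(\lambda)>0$. For $\mu>\lambda$, let $a^\mu$ be a dual solution at $\mu$. Problem 2 and (7) give
$$F(\lambda)\ge F(\mu)+(\mu-\lambda)\|a^\mu\|^2,\qquad \rho(\mu)^2\le\rho(\lambda)^2+\mu-\lambda .$$
Substituting these into $K(\lambda)\le K(\mu)$ yields $\rho(\lambda)^2\|a^\mu\|^2\le F(\mu)\le F(\lambda)$. As $\mu\downarrow\lambda$, the vectors $a^\mu$ therefore have a limit point, which satisfies the required inequality. It solves Problem 2 at $\lambda$, because the objective is jointly continuous and the feasible set is fixed and closed. ∎

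### 3.2 Quadratic key lemma

The key lemmas of [20, 14] bound a dual variable from below at each leave-one-out error. The following version controls the whole residual, in the spirit of Zhang's stability bounds [21].

**Lemma 2 (Quadratic key lemma).** Let $a$ be a dual solution at $\lambda$, and let $q^p$ be the machine trained with the same $\lambda$ without example $p$. Then
$$\|\pi(q^p(x_p))-e_{y_p}\|\le4\rho^2\|a_p\|.$$

**Proof.** We may assume that two categories are present. For $y_i\ne y_j$, (3) gives $\sqrt2\le\|z_i-z_j\|\le2\rho\sqrt F$. If $\alpha_{pk}=F$ for some $k$, then $\|a_p\|\ge F/\sqrt2$, so $4\rho^2\|a_p\|\ge\sqrt2$ and we are done.

Otherwise, by (6), for each $k$ there is a $j\ne p$ with $\alpha_{jk}>0$. In particular, the reduced sample contains two categories. Let $(\mathbf W^p,b^p)$ be its solution, and set
$$D=\mathbf W-\mathbf W^p,\qquad \Delta_i=z_i-b^p-\mathbf W^p\Phi_\lambda(i).$$
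Since $\mathbf W^p$ vanishes on $\delta_p$, we have $\Delta_p=z_p-q^p(x_p)$.

The index $j$ above satisfies $\Delta_{jk}\ge0$. An index $j'$ whose $k$-th constraint is active in the reduced problem satisfies $\Delta_{j'k}\le0$. The numbers $\Delta_{ik}$, $1\le i\le m$, differ by at most $2\rho\|D_k\|$. Hence $|\Delta_{pk}|\le2\rho\|D_k\|$ for every $k$, and $\|\Delta_p\|\le2\rho\|D\|$.

The optimality of $\mathbf W^p$ gives $\langle\mathbf W^p,D\rangle\ge0$. By (5) and $\sum_ia_i=0$,
$$\|D\|^2\le\langle\mathbf W,D\rangle=\sum_i\langle a_i,\Delta_i\rangle\le\langle a_p,\Delta_p\rangle\le2\rho\|a_p\|\,\|D\|.$$
Thus $\|\Delta_p\|\le4\rho^2\|a_p\|$, and we conclude with (3). ∎

**Theorem 1 (Leave-one-out bound at the selected $C$).** If $\lambda$ is balanced, the number of leave-one-out errors of the machine with this value of $\lambda$ is at most $32K(\lambda)$.

**Proof.** By Lemma 2, the squared residuals sum to at most $16\rho^4\|a\|^2\le16K$. Each error contributes at least $1/2$. ∎

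For comparison, the bound proved in [14] for arbitrary $\lambda$ is $4Q^3K$, and the one conjectured there is $4QK$. For consistency, however, we need the constant $16$ to become $1$, and a bound that survives a search over many kernels.

## 4 A Radius-Margin Bound with Constant One

We leave out a block of $n$ examples instead of a single one. A sharp inequality of the kind obtained in [22, 23] turns out to hold for every distribution, provided that $n$ is adapted to the spectrum of the features. The pigeonhole argument that provides $n$ is familiar from spectral regularity lemmas [19].

### 4.1 Choice of the block size

Fix $\eta\in(0,1]$ and set
$$\chi=\frac{\eta^4}{2Q},\qquad J=\Big\lceil\frac{2\log_2(1/\chi)+6}{\chi}\Big\rceil .$$
Let $\psi:\mathcal X\to E$ be measurable with $\|\psi\|\le r\le1$. Let $(\sigma_j)$ be the eigenvalues of $\Sigma=\mathbb E[\psi(X)\otimes\psi(X)]$, so that $\sum_j\sigma_j\le1$.

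**Lemma 3.** Among any $J$ consecutive powers of two, there is an $n$ such that
$$\frac1n\sum_{j:\,n\sigma_j>\chi}\log_2(1+n\sigma_j)\le\chi. \tag{8}$$

**Proof.** Sum the left-hand side over all powers of two. Index $j$ contributes $\sigma_j\sum_u\log_2(1+u)/u$, where $u>\chi$ runs through a geometric progression of ratio $2$. At most $\log_2(1/\chi)+1$ terms have $u\le1$, and each is at most $2$. The others sum to at most $\sum_{i\ge0}(i+1)2^{-i}=4$. The total is therefore at most $J\chi$. ∎

### 4.2 Block key lemma

The next proof uses the PAC-Bayesian change of measure for martingales [16].

**Lemma 4 (Block key lemma).** Let $n$ satisfy (8), let $g:\mathcal X\to\mathbb R^Q$ be measurable, and let $\hat L$ be the empirical quadratic risk on $n$ independent copies $(X_t,Y_t)$ of $(X,Y)$. There is a random variable $M>0$ with $\mathbb EM\le1$ such that, for all $U\in E^Q$,
$$L(g+U\psi)\le\Big(\sqrt{\hat L(g+U\psi)}+\frac{r\|U\|}{\sqrt n}\Big)^2+10\eta\Big(1+\frac{\|U\|^2}n\Big)+\frac{\ln M}{\eta n}.$$

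**Proof.** It suffices to treat a finite-dimensional $E$. Indeed, projecting $\psi$ on the first $N$ vectors of an eigenbasis of $\Sigma$ preserves (8) and gives a variable $M_N$. Then $M=\liminf_NM_N$ is suitable, by dominated convergence and Fatou's lemma.

Let $H$ be the span of the eigenvectors with $n\sigma_j>\chi$. Let $\Pi_t$ be the orthogonal projection onto the span of $H$ and $\psi(X_1),\dots,\psi(X_{t-1})$. Define
$$f_t(U)=\big\|\pi\big(g(X_t)+U\Pi_t\psi(X_t)\big)-e_{Y_t}\big\|^2 .$$
A bar over a quantity indexed by $t$ denotes its conditional expectation given the first $t-1$ examples. Thus $\bar f_t(U)=L(g+U\Pi_t\psi)$.

The vectors $(\mathrm{Id}-\Pi_t)\psi(X_t)$ are pairwise orthogonal and have norm at most $r$. The inequalities of Minkowski and Bessel give
$$\Big(\frac1n\sum_tf_t(U)\Big)^{1/2}\le\sqrt{\hat L(g+U\psi)}+\frac{r\|U\|}{\sqrt n}. \tag{9}$$
The operator $\Sigma$ has norm at most $\chi/n$ on $H^\perp$, so
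$$L(g+U\psi)\le\bar f_t(U)+3\|U\|\sqrt{\chi/n}\le\bar f_t(U)+\eta\Big(1+\frac{\|U\|^2}n\Big). \tag{10}$$

It remains to compare $\sum_t\bar f_t$ with $\sum_tf_t$. Let $v_j=\min(1,1/(n\sigma_j))$. Let $G\in E^Q$ have independent centred Gaussian coordinates $G_{kj}$ in the eigenbasis, of variance $v_j/\eta^2$.

We have $v_j\sigma_j\le\frac1n\log_2(1+n\sigma_j)$. Moreover, $\Pi_t-\Pi_1$ projects onto a subspace of $H^\perp$ of dimension less than $n$. By (8), the conditional expectation of $\mathbb E_G\|G\Pi_t\psi(X_t)\|^2$ is therefore
$$\frac Q{\eta^2}\Big(\sum_{j:\,n\sigma_j>\chi}v_j\sigma_j+\mathrm{tr}\big((\Pi_t-\Pi_1)\Sigma\big)\Big)\le\frac{2Q\chi}{\eta^2}=\eta^2 .$$
Put $\zeta_t=\min\big(2,\,3\,\mathbb E_G\|G\Pi_t\psi(X_t)\|\big)$. Then, for all $U$,
$$|\mathbb E_Gf_t(U+G)-f_t(U)|\le\zeta_t,\qquad\bar\zeta_t\le3\eta. \tag{11}$$

Since $\zeta_t-f_t(U)\in[-2,2]$, Hoeffding's lemma shows that for each fixed $U$ the variable
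$$M(U)=\exp\Big(\eta\sum_t\big(\bar f_t(U)-f_t(U)+\zeta_t-\bar\zeta_t\big)-2\eta^2n\Big)$$
has expectation at most $1$. Let $M$ be its integral in $U$ against $\mathcal N(0,\eta^{-2}\mathrm{Id})$. The relative entropy of the law of $U+G$ with respect to this measure is
$$\mathrm{KL}=\frac{\eta^2}2\|U\|^2+\frac Q2\sum_j(v_j-1-\ln v_j)\le\frac{\eta^2}2\|U\|^2+\frac{\eta^4n}4,$$
again by (8). The Donsker–Varadhan inequality gives $\mathbb E_G\ln M(U+G)\le\mathrm{KL}+\ln M$ for all $U$. By (11), its left-hand side is at least $\eta\sum_t(\bar f_t(U)-f_t(U))-8\eta^2n$. Hence
$$\frac1n\sum_t\big(\bar f_t(U)-f_t(U)\big)\le9\eta\Big(1+\frac{\|U\|^2}n\Big)+\frac{\ln M}{\eta n}.$$
Combining this with (9) and (10) proves the lemma. ∎

### 4.3 The bound

**Theorem 2 (Radius-margin bound with constant one).** For every $Q\ge2$ and $\varepsilon\in(0,1]$ there are $c>0$ and $m_0$, depending only on $Q$ and $\varepsilon$, with the following property. For every distribution, every kernel and every $m\ge m_0$, with probability at least $1-e^{-cm}$, all balanced $\lambda\in[0,\infty]$ satisfy
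$$L(q_\lambda)\le\frac{K(\lambda)}m+\varepsilon .$$

**Proof.** Set $\eta=\varepsilon/100$ and $\nu=\lceil\eta^{-2}\rceil$. Throughout, $m$ exceeds a threshold depending only on $Q$ and $\varepsilon$.

As $L\le2$, only the values of $\lambda$ with $K\le2m$ matter. We may also assume $\lambda<\infty$ and $\rho>0$. The case $\lambda=\infty$ follows by applying the result to the null kernel. If $\rho=0$, feasibility forces a single category, and the machine and the criterion are those of $\lambda=\infty$.

The centre of the ball, its radius, the bias and $\lambda$ all depend on the sample. As in sample compression [13], we describe them by a short code.

*Step 1: codes.* A code consists of:

- indices $i_1,\dots,i_{\nu+2}\in\{1,\dots,m\}$;
- two multiples $s\in[0,4]$ and $l\in[0,1]$ of $m^{-3}$;
- a vector $\beta\in[-m,m]^Q$ whose coordinates are multiples of $m^{-2}$.

The number of codes is polynomial in $m$. Given a code, let $I$ be its set of indices and define
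$$\bar\Phi=\frac1\nu\sum_{j\le\nu}\Phi(x_{i_j}),\qquad d=\|\Phi(x_{i_{\nu+1}})-\Phi(x_{i_{\nu+2}})\|,\qquad \Psi=\frac{\Phi-\bar\Phi}d,$$
with $\Psi=0$ if $d=0$. Define also
$$O=\{x:\ \|\Psi(x)\|\le1,\ s\|\Psi(x)\|^2+l\le1\},\qquad\psi=\sqrt s\,\Psi\,\mathbf 1_O,\qquad r=\sqrt{1-l}.$$
Consider the $J$ largest powers of two not exceeding $\eta m/(18(\nu+2))$, and let $n$ be the smallest of them that satisfies (8) for $\psi$. Then $n\ge c_0m$, where $c_0>0$ depends only on $Q$ and $\varepsilon$. All these objects depend on the sample only through the examples indexed by $I$.

A *block* is a set $B$ of $n$ indices outside $I$, and $\mathrm{Av}$ denotes the average over all blocks. Let $\phi_i=(\sqrt s\,\Psi(x_i),\sqrt l\,\delta_i)$. Let $\mathbf W^B$ be the element of minimal norm of the closed convex set
$$\mathcal F_B=\{\mathbf V:\ \mathrm{dist}(\beta+\mathbf V\phi_i,T_{y_i})\le1/m\ \text{ for all }i\notin B\},$$
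or $0$ if this set is empty. It vanishes on $\delta_i$ for $i\in B$, and it does not depend on the examples of $B$. Conditionally on the other examples, Lemma 4 thus applies to the examples of $B$ with $g=\beta+W^B\psi$. It provides a variable $M_B$, and $\mathbb E\,\mathrm{Av}\,M_B\le1$.

Consider the two properties:

(a) $\mathrm{Av}\ln M_B\le\eta^2n$;

(b) if $x_i\in O$ for all $i\notin I$, then $P(X\notin O)\le\eta$.

By the inequalities of Jensen and Markov, (a) fails with probability at most $e^{-\eta^2c_0m}$. Property (b) fails with probability at most $e^{-\eta(m-\nu-2)}$. Outside an event of exponentially small probability, both hold for all codes. We fix such a sample and a balanced $\lambda$. The rest of the proof is deterministic.

*Step 2: the code of the machine.* The centre of the smallest ball containing the $\Phi_\lambda(i)$ is a convex combination of them. The mean of $\nu$ independent draws from this combination has mean squared distance at most $\rho^2/\nu$ from the centre (Maurey's argument [15]). We can thus choose $i_1,\dots,i_\nu$ so that every $\Phi_\lambda(i)$ lies within $\tau=(1+\eta)\rho$ of the mean of the $\Phi_\lambda(i_j)$. Choose $i_{\nu+1}\ne i_{\nu+2}$ so that $d$ is the diameter of the set of the $\Phi(x_i)$. Then $\|\Psi(x_i)\|\le1$ for all $i$, and
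$$d^2+2\lambda\le4\rho^2,\qquad\|\Phi(x_i)-\bar\Phi\|^2+\lambda\le\tau^2\quad(i\notin I). \tag{12}$$

Let $s$, $l$ and $\beta$ be obtained by rounding down
$$s_0=d^2/\tau^2,\qquad l_0=\lambda/\tau^2,\qquad \beta_0=b+W\bar\Phi .$$
By (12), $s$ and $l$ lie in the required ranges. So does $\beta$. Indeed, either $\beta_0=e_y$, or for each $k$ some $z_{ik}$ vanishes, whence $|\beta_{0k}|\le\|\mathbf W\|\sqrt{d^2+\lambda}\le2\sqrt K\le\sqrt{8m}$.

Also by (12), we have $x_i\in O$ and $\|\phi_i\|\le1$ for $i\notin I$, and $\|\phi_i\|\le2$ for $i\in I$.

Let $a$ be the dual solution of Definition 2. Set $\tilde a=\tau^2a$ and $K'=(1+\eta)^4K\le3m$. Since $\lambda$ is balanced,
$$\|\tilde a\|^2\le K',\qquad\sum_i\|\tilde a_i\|\le2m. \tag{13}$$
By (5) and $\sum_ia_i=0$,
$$q_\lambda(x)=\beta_0+s_0\sum_i\langle\Psi(x_i),\Psi(x)\rangle\,\tilde a_i,\qquad z_i=q_\lambda(x_i)+l_0\tilde a_i .$$

Define the rounded machine by
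$$\mathbf W^\dagger=\sum_i\tilde a_i\otimes\phi_i,\qquad q^\dagger=\beta+W^\dagger\psi,\qquad z_i^\dagger=\beta+\mathbf W^\dagger\phi_i .$$
As $s\le s_0$ and $l\le l_0$, we have $\|\mathbf W^\dagger\|^2\le\tau^2F\le K'$. By (13), the rounding errors are at most $(\sqrt Q+4)m^{-2}$. Hence
$$\|z_i^\dagger-z_i\|\le1/m\quad(1\le i\le m),\qquad\|q^\dagger-q_\lambda\|\le1/m\ \text{ on }O. \tag{14}$$
With (b), this gives
$$L(q_\lambda)\le L(q^\dagger)+3\eta. \tag{15}$$

*Step 3: leaving out a block.* Let $D_B=\mathbf W^\dagger-\mathbf W^B$ and $\Theta_B=\sum_{i\in B}\tilde a_i\otimes\phi_i$. By (14), $\mathbf W^\dagger\in\mathcal F_B$, so $\langle\mathbf W^B,D_B\rangle\ge0$. For $i\notin B$, the vector $D_B\phi_i$ lies within $2/m$ of $z_i-u$ for some $u\in T_{y_i}$. Therefore (5) and (13) give
$$\|D_B\|^2\le\langle\mathbf W^\dagger,D_B\rangle=\sum_i\langle\tilde a_i,D_B\phi_i\rangle\le\langle\Theta_B,D_B\rangle+4,$$
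and so $\|D_B\|^2\le\|\Theta_B\|^2+8$.

Let $m'=m-|I|$. The second moment formula for sampling without replacement gives
$$\mathrm{Av}\|\Theta_B\|^2\le\frac n{m'}\sum_{i\notin I}\|\tilde a_i\|^2+\frac{n^2}{m'^2}\Big\|\sum_{i\notin I}\tilde a_i\otimes\phi_i\Big\|^2 .$$
The last norm is at most $\|\mathbf W^\dagger\|+2\sum_{i\in I}\|\tilde a_i\|\le3\sqrt{|I|K'}$. By the choice of $n$, we have $9|I|n/m'\le\eta$. Thus $\mathrm{Av}\|\Theta_B\|^2\le(1+\eta)nK'/m'$, and for large $m$
$$\mathrm{Av}\,\frac{\|D_B\|^2}n\le(1+\eta)^6\frac Km+\eta. \tag{16}$$

*Step 4: conclusion.* Let $U=W^\dagger-W^B$, so that $g+U\psi=q^\dagger$ for every block. For $i\in B$ we have $z_i^\dagger=q^\dagger(x_i)+\sqrt l\,D_B\delta_i$. By (3) and (14),
$$\|\pi(q^\dagger(x_i))-e_{y_i}\|\le\sqrt l\,\|D_B\delta_i\|+1/m .$$
Now $l+r^2=1$ and $\|U\|^2+\sum_{i\in B}\|D_B\delta_i\|^2\le\|D_B\|^2$. By the Cauchy-Schwarz inequality, the empirical risk $\hat L_B$ on the block satisfies
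$$\sqrt{\hat L_B(q^\dagger)}+\frac{r\|U\|}{\sqrt n}\le\frac{\|D_B\|}{\sqrt n}+\frac1m .$$
The square of the right-hand side is at most $(1+\eta)\|D_B\|^2/n+\eta$. Lemma 4 gives
$$L(q^\dagger)\le(1+11\eta)\frac{\|D_B\|^2}n+11\eta+\frac{\ln M_B}{\eta n}.$$
Average over $B$ and use (a), (15) and (16). Since $(1+11\eta)(1+\eta)^6\le1+20\eta$ and $K\le2m$, we obtain $L(q_\lambda)\le K/m+57\eta\le K/m+\varepsilon$. ∎

## 5 Consistency of Radius-Margin Model Selection

### 5.1 Universal consistency

**Theorem 3 (Consistency and limit of the criterion).** Let $(\mathcal K_m)$ be deterministic finite sets of kernels with $\ln|\mathcal K_m|=o(m)$. Suppose that they all contain a bounded kernel $\kappa_0$, with reproducing kernel Hilbert space $\mathbf H_0$, such that the components of $q^*$ lie in the closure of $\mathbf H_0+\mathbb R$ in $L^2(P_X)$. Let $\hat q_m$ be a machine minimizing the criterion over $\mathcal K_m\times[0,\infty]$, and let $\hat K_m$ be the minimum. Then, almost surely,
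$$\mathrm{err}(\hat q_m)\to\mathrm{err}^*,\qquad\pi\circ\hat q_m\to q^*\ \text{ in }L^2(P_X),\qquad\frac{\hat K_m}m\to L^* .$$

**Proof.** Fix $\varepsilon\in(0,1]$. The series $\sum_m|\mathcal K_m|e^{-cm}$ converges. By Lemma 1, Theorem 2 and the Borel-Cantelli lemma, almost surely for all large $m$,
$$L^*\le L(\hat q_m)\le\hat K_m/m+\varepsilon .$$
Approximate $q^*$ componentwise in $\mathbf H_0+\mathbb R$ and project on $\mathcal A$. This provides a fixed function $q=b+W\Phi$ for the kernel $\kappa_0$, at $L^2$ distance at most $\varepsilon$ from $q^*$. Since $\sqrt\ell$ is $1$-Lipschitz, (3) gives $\mathbb E\,\ell(Y,q(X))\le(\sqrt{L^*}+\varepsilon)^2$.

For $\kappa_0$, the radius $\rho(0)$ is bounded. Proposition 1(ii) and the strong law of large numbers yield $\limsup\hat K_m/m\le(\sqrt{L^*}+\varepsilon)^2$. Letting $\varepsilon\to0$, both $L(\hat q_m)$ and $\hat K_m/m$ tend to $L^*$. We conclude with (1) and (2). ∎

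On a Euclidean space, the space of a Gaussian kernel is dense in $L^2(P_X)$ for every $P_X$ (Theorem 4.63 in [18]). With such a $\kappa_0$, the theorem holds for every distribution.

Nothing is required of the other candidates. They may be Gaussian kernels of arbitrarily small width, or have one scaling factor per variable as in [5], as long as their parameters are stored on $o(m)$ bits in total. For $Q=2$, the minimized ratio $\rho^2/(m\gamma^2)$ converges to twice the nearest neighbour error.

### 5.2 Sharpness

Criteria that reweight the two terms of the radius have been proposed in [6]. For $\theta>0$, let $K_\theta$ be the criterion obtained by replacing $V$ with $\theta V$ in (7), the machine being unchanged. The weight $\theta=1$ is the smallest one that works, as with the minimal penalties of Birgé and Massart [3] and of Arlot and Bach [1].

**Proposition 2 (Critical weight).** Theorem 3 holds with $K_\theta$ in place of $K$ if $\theta\ge1$. For every $\theta<1$ and $Q\geq 2$, there are a distribution and sets of two kernels satisfying its hypotheses for which selection by $K_\theta$ is not Bayes consistent.

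**Proof.** Let $\theta\ge1$. The proof of Lemma 1 applies to the modified radius, which is at least $\rho$. The minimizers of $K_\theta$ are therefore balanced. Moreover $K\le K_\theta$, and Proposition 1(ii) holds with $\sqrt\theta\,\rho(0)$. The proof of Theorem 3 is then unchanged.

Let $\theta<1$. Take $X$ uniform on $[-1,1]$ and $q^*(x)=\frac1Q\sum_ke_k+tx(e_1-e_2)$, with $t\in(0,1/Q)$ so small that
$$L^*=1-\frac1Q-\frac{2t^2}3>\theta\Big(1-\frac1Q\Big).$$
Let $\mathcal K_m$ consist of $\kappa_0(x,x')=xx'$ and the triangular kernel $(1-m^3|x-x'|)_+$.

The affine least squares fit of the $e_{y_i}$ converges to $q^*$, so it eventually takes its values in $\mathcal S$. On $\mathcal S$, the convex function $\ell(y,\cdot)$ has the same value and gradient as the squared error. This fit thus minimizes $\Xi$ for $\kappa_0$. Taking $\omega$ uniform in (7), we get for this kernel
$$\min K_\theta\ge(1-1/m)\min\Xi=m(L^*-o(1)).$$

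With probability tending to one, the Gram matrix of the triangular kernel is the identity. Then $K_\theta(0)\le\theta m(1-1/Q)$ for this kernel, so it is the one selected. Whatever $\lambda$, its machine is constant outside a set of probability at most $m^{-2}$. Its error therefore tends to $1-1/Q$, whereas $\mathrm{err}^*=1-1/Q-t/2$. ∎

The constant one is a property of the selected $C$, and does not hold for all $C$.

**Proposition 3.** For every $Q\ge2$, Theorem 2 becomes false if the word "balanced" is removed.

**Proof.** Let $X$ be uniform on $\{1,\dots,Q\}\times\{1,\dots,N\}$ and let $Y$ be its first coordinate. Set $\Phi(y,j)=u_{yj}-\frac1N\sum_{j'}u_{yj'}$, where the $u_{yj}$ are orthonormal. Take $\lambda=0$ and $m=\lfloor NQ\ln\frac Q{Q-1}\rfloor$, and let $N\to\infty$. The fraction $\varphi_y$ of unobserved points of category $y$ tends to $1-1/Q$ in probability.

Put $g_y=(1-\varphi_y)/\varphi_y$ and $b_y=g_y/\sum_kg_k$. Let $a_i=(e_y-b)/\varphi_y$ for one occurrence of each observed point of category $y$, and $a_i=0$ for its other occurrences. This vector is feasible for Problem 2. With the bias $b$, it gives the output $e_y$ at every observed point of category $y$, so the Kuhn-Tucker conditions hold.

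At an unobserved point of category $y$, the output is $b-g_y(e_y-b)$. It tends to the uniform distribution on the other $Q-1$ categories. Hence $L(q_0)\to\frac{Q-1}Q\cdot\frac Q{Q-1}=1$. On the other hand, $\rho\le1$ and $F=N\sum_yg_y(1-b_y)=N(1+o(1))$. Thus
$$\frac{K(0)}m\le\frac{1+o(1)}{Q\ln\frac Q{Q-1}},$$
and the limit of the right-hand side is smaller than one. ∎

## 6 Conclusions and Future Work

We have shown that choosing $C$ and the kernel of the $\text{M-SVM}^2$ by the radius-margin bound is a universally consistent procedure, which also recovers the class posterior probabilities. The normalized minimum of the criterion estimates the nearest neighbour error, and the weight given to the radius cannot be lowered.

Two questions remain open. First, the exponent $c$ that we obtain in Theorem 2 contains a factor $2^{-J}$, so the proof gives no useful rate of convergence. We do not know whether $c$ can be taken polynomial in $\varepsilon$. Second, Theorem 3 covers kernel parameters of finite precision, and it would be natural to extend it to continuous families under a capacity condition.
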